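# Low-Rank Bandit Problems with Arm Sets in Typical Orientation

Claude

*Autonomous unpublished manuscript*

## Abstract

The arm set of a low-rank linear bandit has a shape, as a subset of $\mathbb R^{d_1d_2}$, and an orientation relative to the rows and columns of the unknown matrix $\Theta^*$. We ask whether the shape alone can make the problem hard, and show that it cannot. For every compact shape in the unit ball and all but an exponentially small fraction of its orientations, our algorithm has regret $\widetilde O((d_1+d_2)r\sqrt T)$ against every $\Theta^*$ of rank at most $r$. The rate is optimal over shapes up to logarithmic factors, and it improves the $\widetilde O((d_1+d_2)^{3/2}\sqrt{rT})$ bound of Lu, Meisami and Tewari (2021). The algorithm needs no exploration assumption and no lower bound on singular values. It runs in polynomial time on finite arm sets. The regret bound extends to generalized linear rewards. The main step uses Pisier's inequality to place a Gaussian exploration distribution in the symmetric convex hull of an arbitrary arm set.

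## 1 Introduction

In a low-rank linear bandit, a learner repeatedly chooses a matrix $X_t$ from an arm set $\mathcal X\subset\mathbb R^{d_1\times d_2}$ and receives a noisy reward with mean $\langle X_t,\Theta^*\rangle$. The unknown $\Theta^*$ has rank at most $r$. Write $d=d_1+d_2$.

Lu, Meisami and Tewari (2021) gave two algorithms for this problem. LowLOC has regret $\widetilde O(d^{3/2}\sqrt{rT})$ on any arm set but takes exponential time. LowESTR is efficient. It needs a well-conditioned sub-Gaussian distribution on the arms, and it pays a further factor $1/\omega_r$, where $\omega_r$ is a lower bound on the $r$-th singular value of $\Theta^*$. Their lower bound is $\Omega(dr\sqrt T)$. By analogy with sparse bandits, they conjectured that the upper bound is the correct one.

Everything that paper requires of the arms is unchanged by a rotation of $\mathbb R^{d_1d_2}$. This is true of the norm constraint, the exploration assumption and the arm set in the lower bound. It is also true of the experiments, where normalized Gaussian vectors are reshaped into matrices. The rank constraint, however, is not preserved by such a rotation.

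We may therefore separate the *shape* of an arm set from its *orientation*. A rotation preserves all inner products and linear dependencies among the arms, so a badly conditioned shape stays badly conditioned in every orientation. This suggests a question:

> *How hard can the shape of an arm set make the problem, if its orientation is typical?*

Our contributions are as follows.

1. We give an algorithm, Low-Rank Anchored Elimination (LowAE), with regret $\widetilde O(dr\sqrt T)$ for every shape in all but a $(d_1d_2)^{-dr}$ fraction of orientations. The parameter $\Theta^*$ may be chosen after the orientation. This saves a factor $\sqrt{d/r}$ over LowLOC and matches the lower bound of Lu et al. Any example of substantially larger minimax regret must use an exceptional orientation.

2. LowAE runs in polynomial time on finite arm sets, with no exploration assumption and no dependence on $\omega_r$. To our knowledge, the best previous $\sqrt T$ guarantee with these properties was the unstructured bound $\widetilde O(d_1d_2\sqrt T)$.

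3. We obtain the same rate for generalized linear rewards, on the same set of orientations.

The proof rests on a dichotomy that holds for every shape. We measure $\widetilde O(dr)$ arms directly and subtract their contribution from all the others. If the residuals have small Gaussian width, these measurements already suffice. If the width is large, the convex hull of the arms and their negatives contains enough directions to run a power method.

## 2 Related Work

Jun et al. (2019) introduced the explore-subspace-then-refine approach for rank-one arms, and Lu et al. (2021) treated arms of any rank. Kang et al. (2022) gave efficient methods for generalized linear rewards. Jang et al. (2024) obtained bounds in terms of a design quantity of the arm set. For square matrices, that quantity is of order $d^3$ on the Frobenius unit ball and is no smaller on its subsets. The $\sqrt T$ bounds of these efficient methods all depend on $\omega_r$ and on the quality of an exploration distribution.

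The closest result is due to Huang et al. (2021). When the arm set is the whole unit ball, they use noisy subspace iteration to get regret $\widetilde O(\min\{d\sqrt{rT}/\omega_r,(drT)^{2/3}\})$. Lattimore and Hao (2021) reach $\widetilde O(d\sqrt T)$ in bandit phase retrieval. We borrow from Huang et al. the idea that power iteration beats nonadaptive exploration. On the ball every direction is available as an arm, and curvature permits explore-then-commit. A general shape has neither property.

Other papers draw or perturb the arms afresh in every round (Sivakumar et al., 2020; Li et al., 2022; Liu et al., 2026). That randomness supplies exploration by itself. Our arm set is fixed, and its rotation does nothing to help a learner who ignores the rank.

We use several known tools:

- Our anchors are a regularized volumetric spanner (Hazan and Karnin, 2016), found by local search as in Bhaskara et al. (2023). Kelner et al. (2023) also treat a few outlying directions separately, in sparse regression.
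- Our use of Pisier's inequality follows the $\ell$-position argument of convex geometry (Figiel and Tomczak-Jaegermann, 1979; Pisier, 1989).
- The estimator is singular value projection (Jain et al., 2010) with a randomized decomposition (Halko et al., 2011; Becker et al., 2013).
- The phase lengths come from Cesa-Bianchi et al. (2013).
- We change the noise distribution by rejection sampling, in the spirit of Lou et al. (2024), and by the Bernoulli factories of Nacu and Peres (2005).

## 3 Preliminaries

Let $n=d_1d_2$, and identify $\mathbb R^{d_1\times d_2}$ with $\mathbb R^n$. A *shape* is a nonempty compact subset $\mathcal A$ of the Euclidean unit ball. An *orientation* is an orthogonal map $Q\in O(n)$, and the arm set is $\mathcal X=Q\mathcal A$. Sets of orientations are measured by the Haar probability measure.

The learner knows $\mathcal A$, $Q$, the horizon $T$ and a rank bound $1\le r\le\min\{d_1,d_2\}$. The parameter lies in
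$$S_r=\{\Theta:\operatorname{rank}\Theta\le r,\ \|\Theta\|_F\le1\}.$$
Pulling $X_t$ returns $y_t=\langle X_t,\Theta^*\rangle+\eta_t$, where $\eta_t$ is conditionally centered and $1$-sub-Gaussian. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_{X\in\mathcal X}\langle X,\Theta^*\rangle-\langle X_t,\Theta^*\rangle\Big).$$
We refer to the arm $Qa$ simply as $a$. Its mean reward is $\langle a,\theta^*\rangle$, where $\theta^*=Q^\top\Theta^*$.

**Other notations.** An unmarked norm is Euclidean, or Frobenius for matrices. We write $P_E$ for the orthogonal projection onto $E$, and $g$ for a standard Gaussian vector in $\mathbb R^n$. The norm $\|M\|_{(s)}=\max_{Z\in S_s}\langle Z,M\rangle$ is the Euclidean norm of the $s$ largest singular values of $M$. The letter $C$ denotes absolute constants that may vary from line to line, and $\widetilde O$ hides powers of $\iota=\log(2nT)$.

## 4 Low-rank Linear Bandit in Typical Orientation

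We state the main result first and then describe the algorithm.

**Theorem 1 (Regret of LowAE).** *For every shape $\mathcal A$ and every $r$, there is a set $\mathcal G\subset O(n)$ of measure at least $1-n^{-dr}$ with the following property. For all $Q\in\mathcal G$, all $T$ and all $\Theta^*\in S_r$, LowAE satisfies*
$$\mathbb E R_T\le C\,(d_1+d_2)\,r\sqrt T\,\log^{16}(2nT).$$

The algorithm has $L=\lceil\log_2\log_2T\rceil$ phases. Its parameters are
$$\gamma=2^{-\lceil\log_2T\rceil},\qquad \delta=(2nT)^{-4},\qquad q=2^Lr,\qquad u=\lceil C_1dq\iota\rceil,$$
$$r_\ell=2^{\ell-1}r,\qquad k_\ell=C_2100^\ell u,\qquad t_\ell=\lceil T^{1-2^{-\ell}}\rceil,$$
$$\lambda=C_3\iota^{3/2}\sqrt{u/n},\qquad \varepsilon_\ell=C_4\iota^3k_L/\sqrt{t_\ell}.$$
Here $C_1,\dots,C_4$ are large absolute integers, chosen in this order. The quantities $r_\ell$ and $k_\ell$ grow geometrically, but there are so few phases that $Lk_L=O(dr\iota^9)$.

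We assume $T\ge4$ and $k_L\le c_0n$ for a small absolute constant $c_0$. Otherwise LowAE runs OFUL (Abbasi-Yadkori et al., 2011), whose regret $O(n\iota\sqrt T)$ already satisfies the theorem. An infinite $\mathcal A$ is replaced by a finite $1/T$-net chosen without reference to $Q$, which costs at most $1$ in regret. So we take $\mathcal A$ to be a finite list, and break ties by position in the list.

> **Algorithm 1: Low-Rank Anchored Elimination (LowAE)**
>
> Set $\mathcal A_1=\mathcal A$ and $E_1=\{0\}$. For $\ell=1,\dots,L$, write $k=k_\ell$, $t=t_\ell$, $E=E_\ell$ and do the following.
>
> 1. Compute anchors $a_1,\dots,a_{2k}\in\mathcal A_\ell$ and maps $\alpha,B$ by Lemma 3.
> 2. Query each anchor $\lceil t/(2k)\rceil$ times using Lemma 2. Let $\bar y\in\mathbb R^{2k}$ be the averages.
> 3. Compute an estimate $\widehat\Theta_\ell$ of rank at most $r_\ell$ as in Sections 4.3 and 4.4.
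> 4. Put $f_\ell(a)=\langle\alpha(a),\bar y\rangle+\langle Ba,Q^\top\widehat\Theta_\ell\rangle$ and $\mathcal A_{\ell+1}=\{a\in\mathcal A_\ell:f_\ell(a)\ge\max_{\mathcal A_\ell} f_\ell-2\varepsilon_\ell\}$.
> 5. Put $E_{\ell+1}=E+\operatorname{span}(a_1,\dots,a_{2k},Q^\top\widehat\Theta_\ell)$.
>
> Then keep pulling one arm of $\mathcal A_{L+1}$. Stop as soon as $T$ pulls have been made.

The subspace $E$ records the directions on which the analysis will condition $Q$. Note that $\dim E\le\sum_{j<\ell}(2k_j+1)\le0.03k$. We now fix a phase and write $n'=n-\dim E\ge n/2$.

### 4.1 Gaussian Feedback from the Convex Hull

Let $\mathcal K=\operatorname{conv}(\pm\mathcal A_\ell)$, and let $\|\cdot\|_{\mathcal K}$ be the norm on its span with unit ball $\mathcal K$.

**Lemma 2 (Queries).** *There is a known $\sigma$, with $1\le\sigma\le C\iota$, for which the following holds. For any $b\in\mathcal K$, using $O(\iota^2)$ pulls from $\mathcal A_\ell$, we can generate a variable whose conditional law is within total variation distance $\delta$ of $N(\langle b,\theta^*\rangle,\sigma^2)$.*

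We call this a *query* at $b$. In the *ideal run*, all answers are exactly Gaussian. We describe and analyze the ideal run, and account for the difference at the end. Write $\xi_i=\bar y_i-\langle a_i,\theta^*\rangle$.

### 4.2 Anchors and Residuals

**Lemma 3 (Anchors).** *From $\mathcal A_\ell$ and $E$ we can compute a scale $\rho\in[\gamma,2]$, arms $a_1,\dots,a_{2k}\in\mathcal A_\ell$ (repetitions allowed), and linear maps $\alpha:\mathbb R^n\to\mathbb R^{2k}$, $B:\mathbb R^n\to E^\perp$, $e:\mathbb R^n\to E$ such that*
$$x=\sum_i\alpha_i(x)a_i+Bx+e(x)\qquad\text{for all }x\in\mathbb R^n.$$
*They have two further properties.*

*(a) Every $a\in\mathcal A_\ell$ has $\|\alpha(a)\|\le2$, $\|Ba\|\le2\rho$ and $\|e(a)\|\le2\gamma$.*

*(b) If $\rho>\gamma$, we also obtain a subspace $\Psi\subset E^\perp$ with $\dim\Psi\ge k/5$ and a linear map $J:\Psi\to\mathbb R^{2k}$ with $\|J\|_{\rm op}\le4/\rho$, such that $\psi=\sum_i(J\psi)_ia_i$ for all $\psi\in\Psi$.*

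Thus the anchors explain each arm up to a residual $Ba$ of length $O(\rho)$. They also measure at least $k/5$ directions of $E^\perp$ at strength comparable to $\rho$.

### 4.3 Narrow and Wide Phases

If $\rho=\gamma$, the residuals are negligible and we set $\widehat\Theta_\ell=0$. Otherwise, consider their Gaussian width
$$w=\mathbb E\max_{a\in\mathcal A_\ell}|\langle Ba,g\rangle|.$$
Let $a(g)\in\pm\mathcal A_\ell$ maximize $\langle Ba,g\rangle$. From $N=\lceil8n^2/\delta\rceil$ simulated Gaussian vectors, form
$$\widehat A=\frac1N\sum_{j=1}^Na(g_j)g_j^\top,\qquad \widehat w=\operatorname{tr}(B\widehat A).$$
This uses no pulls. We choose an $n\times n$ matrix $H$ according to two cases.

- **Narrow phase: $\widehat w\le12\rho\sqrt k$.** Set $H=P_\Psi$.
- **Wide phase: $\widehat w>12\rho\sqrt k$.** Set $H=\widehat AP_\Phi$. Here $\Phi$ consists of the vectors in $E^\perp\cap\ker((I-B)\widehat A)$ that are orthogonal to every right singular vector of $B\widehat A$ with singular value above $3\rho/\sqrt k$.

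In a wide phase $H=B\widehat AP_\Phi$, so in both cases $H=P_{E^\perp}HP_{E^\perp}$.

**Lemma 4 (A Gaussian design for every shape).** *With probability at least $1-\delta$, we have $|\widehat w-w|\le\rho$ and, if the phase is wide,*
$$\operatorname{tr}H\ge\frac{\widehat w}2,\qquad\|H\|_F\le3\rho,\qquad\|H\|_{\rm op}\le\frac{3\rho}{\sqrt k},\qquad h:=\big(\mathbb E\|Hg\|_{\mathcal K}^2\big)^{1/2}\le C\iota.$$

The last bound replaces the exploration assumption of LowESTR. It says that $Hg$ can be queried after shrinking it by logarithmic factors. The first bound says that these queries are as strong as the width of the residuals requires.

In a narrow phase, and in a wide phase on the event of Lemma 4, substitution and $u\le k/5$ give
$$0<\sqrt u\,\|H\|_F+u\|H\|_{\rm op}\le5\sqrt{u/k}\,\operatorname{tr}H.\tag{1}$$
If (1) fails, the algorithm sets $\widehat\Theta_\ell=0$.

### 4.4 Low-rank Estimation

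Let $W=\operatorname{span}(\widehat\Theta_1,\dots,\widehat\Theta_{\ell-1})$ and $\Theta_\perp=\Theta^*-P_W\Theta^*$. Since $Q^\top W\subset E$, only $\Theta_\perp$ affects the rewards of the residuals. Its norm is at most $1$, and its rank is at most $r+\sum_{j<\ell}r_j=r_\ell$. Define
$$\mathcal H=\frac{n'}{\operatorname{tr}H}\,QH^\top Q^\top+P_W,\qquad\text{so that}\qquad \mathcal H\Theta_\perp=\frac{n'}{\operatorname{tr}H}\,QH^\top\theta^*.$$
The estimator works with a noisy matrix $M=\mathcal H\Theta_\perp+\Xi$.

**Access to $M$ in a narrow phase.** Set $M=(n'/\dim\Psi)\,QJ^\top\bar y$. Since $J^\top\bar y=P_\Psi\theta^*+J^\top\xi$, we have $\Xi=(n'/\dim\Psi)\,QJ^\top\xi$. No further query is needed.

**Access to $M$ in a wide phase.** Here $\Xi$ will have independent $N(0,\tau^2)$ entries, where
$$\tau=\frac{\sigma\lambda n'}{\sqrt t\,\operatorname{tr}H}.$$
We cannot afford to observe all of $M$, so we reveal only the parts that the estimator reads. Maintain subspaces $U\subset\mathbb R^{d_1}$ and $V\subset\mathbb R^{d_2}$, initially zero, such that $P_UM$ and $MP_V$ are known.

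Suppose we need $M\Omega$, where $\Omega$ has at most $2q$ columns. Let $V'$ be the column space of $P_{V^\perp}\Omega$. What is missing is the projection of $M$ onto
$$\mathcal Z=\{Z:Z=P_{U^\perp}ZP_{V'}\}.$$
Let $m=\dim\mathcal Z$ and draw a uniformly random orthonormal basis of $\mathcal Z$. For each basis element $Z$, make $\lceil t/m\rceil$ queries at
$$b_Z=\sqrt m\,HQ^\top Z/\lambda.$$
Multiply their average by $\lambda n'/(\sqrt m\operatorname{tr}H)$. The result has mean $\langle Z,\mathcal H\Theta_\perp\rangle$ and variance at most $\tau^2$. Add independent Gaussian noise to make the variance exactly $\tau^2$, and record the result as $\langle Z,M\rangle$. When the basis is exhausted, replace $V$ by $V+V'$.

Products with $M^\top$ are handled symmetrically. If some $b_Z$ lies outside $\mathcal K$, we abandon the estimation and set $\widehat\Theta_\ell=0$.

**The estimator.** Start from $\Theta^0=0$ and repeat the following $\log_2(1/\gamma)$ times, always with the same $M$.

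1. Let $Y=\Theta^i+M-\mathcal H\Theta^i$, and draw a fresh standard Gaussian $\Omega\in\mathbb R^{d_2\times4r_\ell}$.
2. Let $P$ be the projection onto the column space of $(YY^\top)^jY\Omega$, where $j=\lceil C\iota\rceil$.
3. Let $\Theta^{i+1}$ be a best approximation of $PY$ with rank at most $r_\ell$.

In total this uses $O(\iota^2)$ products of $M$ or $M^\top$ with blocks of at most $2q$ columns.

Finally, project the last iterate onto the unit ball, and use its singular value decomposition to factor it into two matrices with $r_\ell$ columns and entries in $[-1,1]$. Round those entries to multiples of $\gamma/n$, and let $\widehat\Theta_\ell$ be the resulting product. Rounding changes the matrix by at most $\gamma$. It places $\widehat\Theta_\ell$ in a fixed finite set $\mathcal N_\ell\ni0$ with $\log|\mathcal N_\ell|\le Cdr_\ell\iota$.

### 4.5 Regular Phases

The orientation enters the analysis through three properties. We call a phase *regular* if it satisfies those that apply to it.

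- **(R1)** For all $\Delta\in S_q$, $\ \max_{a\in\mathcal A_\ell}|\langle Ba,Q^\top\Delta\rangle|\le C(w+\rho\sqrt u)/\sqrt n$.
- **(R2)** If $H$ is defined and satisfies (1), then $|\langle Z,(\mathcal H-I)\Delta\rangle|\le1/16$ for all $Z,\Delta\in S_q$.
- **(R3)** In a wide phase, $\mathbb E\|HQ^\top P_{\mathcal V}g\|_{\mathcal K}\le Ch\sqrt{u/n}$ whenever $\mathcal V$ is the space of matrices whose rows, or whose columns, lie in a given subspace of dimension $2q$.

For a fixed set of arms these follow from concentration. The difficulty is that $\mathcal A_\ell$ depends on $Q$ through all earlier eliminations. Fix a $\delta$-net $\mathcal N_*\subset S_r$ with $\log|\mathcal N_*|\le Cdr\iota$.

**Lemma 5 (Regularity).** *There is a set $\mathcal G_T$ of measure at least $1-(2nT)^{-dr}$ such that, for $Q\in\mathcal G_T$ and $\Theta^*\in\mathcal N_*$, all phases of the ideal run are regular with probability at least $1-1/T$.*

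**Lemma 6 (Accuracy).** *In the ideal run, the probability that phase $\ell$ is regular and yet $\max_{a\in\mathcal A_\ell}|f_\ell(a)-\langle a,\theta^*\rangle|>\varepsilon_\ell$ is at most $T^{-2}$.*

Theorem 1 follows by summing the regret over the phases. All proofs are in Appendix A.

### 4.6 Computational Complexity

We work in real arithmetic, with random sampling, singular value decomposition and linear programming as primitives.

**Proposition 7.** *For finite $\mathcal A$, LowAE uses a number of operations polynomial in $|\mathcal A|$, $n$ and $T$, each on an input of polynomial size.*

Indeed, Lemma 3 uses $O(k\iota^2)$ swaps, each found by scanning the arms. The matrix $\widehat A$ needs polynomially many scans. Each query needs one linear program, and the estimator uses $O(\iota^2)$ block products.

For a finite list of arms, the learner does not need to know $Q$. The constructions of Sections 4.2 and 4.3 commute with rotations, so running LowAE on the pair $(Q\mathcal A,I)$ gives the same law of pulls as running it on $(\mathcal A,Q)$. In particular, the bound of Theorem 1 holds with probability at least $1-n^{-dr}$ for any random list of arms whose joint law is rotation invariant. This includes the arm model in the experiments of Lu et al., with any number of arms.

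## 5 Low-rank Generalized Linear Bandit

Now let the reward have density $\exp((yz-m(z))/\phi)$ with respect to a base measure, where $z=\langle X,\Theta^*\rangle$ and $\phi>0$. We assume that this exponential family is known, nondegenerate, and defined for $z$ in an open interval containing $[-1,1]$. The logistic and Poisson models are examples. The mean reward is $\mu(z)=m'(z)$, and regret is measured in mean rewards.

**Theorem 8.** *Let $\mathcal G$ be the set in Theorem 1. With a different implementation of its queries, LowAE satisfies*
$$\mathbb ER_T\le C'(d_1+d_2)\,r\sqrt T\log^{17}(2nT)$$
*for all $Q\in\mathcal G$, all $T$ and all $\Theta^*\in S_r$. The constant $C'$ depends only on the exponential family.*

The proof, in Appendix B, converts repeated pulls of an arm into a coin whose mean is linear in $z$.

## 6 Lower Bound

The rate cannot be improved uniformly over shapes, because the hard arm set of Lu et al. is the same in every orientation.

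**Proposition 9 (Lu et al., 2021, in rectangular form).** *Let $\mathcal A$ be the unit ball, let the noise be standard Gaussian, and let $T\ge(dr)^2$. For every $Q$ and every algorithm, some $\Theta^*\in S_r$ has $\mathbb ER_T=\Omega(dr\sqrt T)$.*

To see this, restrict $\Theta^*$ to $r$ rows or $r$ columns. This gives a linear bandit on the unit ball of dimension $p=r\max\{d_1,d_2\}$. By Theorem 24.2 of Lattimore and Szepesvári (2020), some parameter of squared norm $p^2/(48T)$ forces regret $\Omega(p\sqrt T)$.

Theorem 1 has no counterpart for sparse parameters. Take the unit ball and $T\ge n\ge4$. Under the zero parameter, some coordinate $i$ has $\mathbb E\sum_tX_{t,i}^2\le T/n$. By Pinsker's inequality, changing the parameter to $\frac14\sqrt{n/T}\,e_i$ changes the law of the run by at most $1/8$ in total variation. The expected average of $X_{t,i}$ is then at most $3/4$, so the regret is at least $\sqrt{nT}/16$ in every orientation. A small covering number is therefore not enough to explain Theorem 1.

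## 7 Conclusion & Future Work

In a typical orientation, every arm set admits regret $\widetilde O(dr\sqrt T)$, and every finite arm set admits it in polynomial time. The shape alone cannot force the factor $\sqrt{d/r}$, the dependence on $\omega_r$, or exponential computation.

The theorem does not determine the regret in the worst orientation. In particular, it gives no guarantee for a prescribed bilinear arm set. Our logarithmic factors are large, and we do not claim that LowAE is practical as written. It would be useful to find a checkable condition on an arm set that can replace the random orientation, and to extend the result to changing arm sets.

## A Proof for Theorem 1

### A.1 Useful Facts

**(F1) Covering** (Candès and Plan, 2011; Lu et al., 2021, Appendix A). For $0<\epsilon\le1$, the set $S_s$ contains an $\epsilon$-net of itself with at most $(9/\epsilon)^{(d+1)s}$ points.

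**(F2) Pisier's inequality** (Pisier, 1989, Chapter 2). Let $F(g)$ take values in a normed space of dimension at most $n$, and let $A=\mathbb E[F(g)g^\top]$. In that norm,
$$\mathbb E\|Ag\|^2\le C\log^2(n+1)\,\mathbb E\|F(g)\|^2.$$

**(F3) Concentration** (Vershynin, 2018; Meckes, 2019). For $v\ge1$, each of the following holds with probability at least $1-e^{-v}$.

- A $1$-Lipschitz function of a uniform point of the unit sphere in $\mathbb R^m$, or of $SO(m)$ with the Frobenius metric, is within $C\sqrt{v/m}$ of its mean.
- For a fixed matrix $A$, $|g^\top Ag-\operatorname{tr}A|\le C(\sqrt v\|A\|_F+v\|A\|_{\rm op})$.
- A standard Gaussian $d_1\times d_2$ matrix has operator norm at most $C\sqrt{d+v}$.

Gaussian concentration also gives $(\mathbb E\varphi(g)^p)^{1/p}\le C\sqrt p\,\mathbb E\varphi(g)$ for every seminorm $\varphi$ and $p\ge2$. By Jensen's inequality, $\mathbb E\varphi(Pg)^p\le\mathbb E\varphi(g)^p$ for every orthogonal projection $P$ and $p\ge1$.

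**(F4) Randomized range finding** (Halko et al., 2011, Theorems 1.1 and 9.2, with Markov's inequality). Let $2\le s\le\min\{d_1,d_2\}/2$ and fix $Y\in\mathbb R^{d_1\times d_2}$. Let $\Omega$ be standard Gaussian with $2s$ columns, and let $P$ project onto the column space of $(YY^\top)^jY\Omega$. With probability at least $1-\delta$,
$$\|Y-PY\|_{\rm op}\le(9\sqrt d/\delta)^{1/(2j+1)}\sigma_{s+1}(Y),$$
where $\sigma_i$ denotes the $i$-th singular value. For $j=\lceil C\iota\rceil$ the factor is at most $2$. Our assumption $k_L\le c_0n$ ensures $2q\le\min\{d_1,d_2\}$.

### A.2 Proof for Lemma 2

Take $m=\lceil C\iota\rceil$ and then $\beta=C\sqrt\iota\ge2$, with sufficiently large constants.

*Coins.* Write $b=\sum_ap_aa$ with $\sum_a|p_a|\le1$. With probability $|p_a|$, pull $a$, clip the reward to $[-\beta,\beta]$, and output a random sign whose mean is the clipped reward times $\operatorname{sign}(p_a)/\beta$. With the remaining probability, output a fair sign.

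Clipping changes the conditional mean by at most $\delta/(2m^2)$. So, outside probability $\delta/2$, we can couple $m^2$ such signs with independent signs of mean $x=\langle b,\theta^*\rangle/\beta$.

*Gaussians.* Let $\kappa=1/(4\beta)$. A trial draws $y\sim N(0,1)$ and $m$ fresh signs $s_1,\dots,s_m$. It rejects if $|y|>\beta$, and otherwise accepts with probability $p(y)/2$, where
$$p(y)=\sum_{j=0}^m\frac{\kappa^j\mathrm{He}_j(y)}{j!}\,s_1\cdots s_j.$$
The Hermite polynomials satisfy
$$\sum_j\mathrm{He}_j(y)\frac{z^j}{j!}=e^{zy-z^2/2},\qquad \sum_j|\mathrm{He}_j(y)|\frac{|z|^j}{j!}\le e^{|zy|+z^2/2}.$$
For $|y|\le\beta$, the second formula at $z=\kappa$ gives $|p(y)-1|<1$, so the trial is well defined. At $z=2\kappa$ it bounds the tail of the series, giving
$$|\mathbb E[p(y)\mid y]-e^{\kappa xy-\kappa^2x^2/2}|\le2^{-m}.$$

The subprobability density of an accepted $y$ is therefore within $L^1$ distance $2^{-m}+2e^{-(\beta-1)^2/2}$ of half the $N(\kappa x,1)$ density. In particular, a trial accepts with probability at least $1/3$.

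Run up to $m$ trials and output $\sigma y$ for the first accepted $y$, where $\sigma=\beta/\kappa=4\beta^2$. Output $0$ if no trial accepts. The total variation error is at most
$$\delta/2+C\big(2^{-m}+e^{-(\beta-1)^2/2}\big)+(2/3)^m\le\delta.\qquad\blacksquare$$

### A.3 Proof for Lemma 3

For a scale $\rho\in\{2,1,1/2,\dots,\gamma\}$, put $\Lambda=\rho^2P_{E^\perp}+\gamma^2P_E$. For a list of $k$ arms, forming the columns of a matrix $A$, put $\Sigma=\Lambda+AA^\top$.

Start from $k$ copies of the first arm. Replace one listed arm by another arm of $\mathcal A_\ell$ as long as this more than doubles $\det\Sigma$. Hadamard's inequality gives
$$1\le\det\Sigma/\det\Lambda=\det(I+A^\top\Lambda^{-1}A)\le(1+\gamma^{-2})^k,$$
so there are $O(k\iota)$ swaps at each scale.

For the final list, let $D_\rho=\sum_ia_i^\top\Sigma^{-1}a_i$. With $\chi(x)=x/(1+x)$, eigenvalue interlacing gives
$$D_\rho=\operatorname{tr}\chi(A^\top\Lambda^{-1}A)\le\dim E+\operatorname{tr}\chi(\rho^{-2}A^\top P_{E^\perp}A).\tag{2}$$
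In particular $D_2\le0.03k+k/4\le k/2$. Starting at $\rho=2$, halve $\rho$ until $\rho=\gamma$ or $D_{\rho/2}>k/2$. The resulting scale has $D_\rho\le k/2$. The anchors are the lists at scales $\rho$ and $\rho/2$. If $\rho=\gamma$, we use the first list twice.

*(a)* Work with the list at scale $\rho$. Some listed arm has $a_i^\top\Sigma^{-1}a_i\le1/2$. Replacing it by $a$ multiplies the determinant by
$$(1-a_i^\top\Sigma^{-1}a_i)(1+a^\top\Sigma^{-1}a)+(a_i^\top\Sigma^{-1}a)^2.$$
This is at most $2$, so $a^\top\Sigma^{-1}a\le3$ for every $a\in\mathcal A_\ell$. Define
$$\alpha(x)=(A^\top\Sigma^{-1}x,\,0),\qquad B=\rho^2P_{E^\perp}\Sigma^{-1},\qquad e(x)=\gamma^2P_E\Sigma^{-1}x.$$
The decomposition of $x$ is the identity $x=\Sigma\Sigma^{-1}x$. Part (a) follows from
$$x^\top\Sigma^{-1}x=\|\alpha(x)\|^2+\|Bx\|^2/\rho^2+\|e(x)\|^2/\gamma^2.$$

*(b)* Let $A'$ be the list at scale $\rho/2$. By (2), $\operatorname{tr}\chi(4\rho^{-2}A'^\top P_{E^\perp}A')\ge0.47k$. A singular value of $P_{E^\perp}A'$ below $\rho/4$ contributes at most $1/5$. So at least $0.27k$ singular values are at least $\rho/4$.

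Intersect their right singular space with $\ker(P_EA')$. The intersection has dimension at least $0.24k$. Each $x$ in it satisfies $A'x\in E^\perp$ and $\|A'x\|\ge\rho\|x\|/4$. Let $\Psi$ be its image under $A'$, and set $J(A'x)=(0,x)$. $\blacksquare$

### A.4 Proof for Lemma 4

Let $A=\mathbb E[a(g)g^\top]$. Then $\operatorname{tr}(BA)=\mathbb E\langle Ba(g),g\rangle=w$. Bessel's inequality gives $\|BA\|_F^2\le\mathbb E\|Ba(g)\|^2\le4\rho^2$. Since $\|a(g)\|_{\mathcal K}\le1$, (F2) gives $\mathbb E\|Ag\|_{\mathcal K}^2\le C\iota^2$.

We next bound the simulation error. We have $\mathbb E\|B(\widehat A-A)\|_F^2\le4\rho^2n/N$. By John's theorem, there is a Euclidean norm $|\cdot|$ on the span of $\mathcal K$ with $|x|\le\|x\|_{\mathcal K}\le\sqrt n|x|$. With $e_i$ the standard basis vectors, this gives
$$\mathbb E_{\widehat A}\mathbb E_g\|(\widehat A-A)g\|_{\mathcal K}^2\le n\sum_{i=1}^n\mathbb E|(\widehat A-A)e_i|^2\le n^2/N.$$
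By Markov's inequality, with probability at least $1-\delta$,
$$\|B(\widehat A-A)\|_F\le\rho/\sqrt n\qquad\text{and}\qquad\mathbb E_g\|(\widehat A-A)g\|_{\mathcal K}^2\le1.$$
On this event $|\widehat w-w|\le\rho$, $\|B\widehat A\|_F\le3\rho$ and $\mathbb E_g\|\widehat Ag\|_{\mathcal K}^2\le C\iota^2$.

Suppose the phase is wide. The bound on $h$ follows from $H=\widehat AP_\Phi$ and Jensen's inequality. The two matrix norm bounds follow from $H=B\widehat AP_\Phi$ and the definition of $\Phi$.

For the trace, note that $\operatorname{rank}(I-B)\le2k+\dim E$ by Lemma 3. Also, at most $k$ singular values of $B\widehat A$ exceed $3\rho/\sqrt k$. So $\Phi$ has codimension at most $3k+2\dim E\le4k$, and
$$\operatorname{tr}H=\widehat w-\operatorname{tr}(B\widehat AP_{\Phi^\perp})\ge\widehat w-3\rho\sqrt{4k}\ge\widehat w/2.\qquad\blacksquare$$

### A.5 Proof for Lemma 5

Fix $\Theta^*\in\mathcal N_*$. Let $\omega$ collect the anchor noises $\xi$ and the simulated vectors $g_j$ of all phases. These can be drawn in advance, independently of $Q$.

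A *script* is a sequence $(\Theta_1,\dots,\Theta_L)\in\prod_\ell\mathcal N_\ell$. There are at most $e^{Cdq\iota}$ scripts. The *scripted run* follows Algorithm 1 and builds $H$ as usual, but uses $\Theta_\ell$ in place of $\widehat\Theta_\ell$. The objects in (R1)–(R3) for the ideal run coincide with those of some scripted run, namely the one given by its own estimates.

We fix $\omega$, a script and a phase $\ell$, and take $Q$ to be Haar distributed.

**Step 1: revealing the orientation.** The space $W$ is now fixed. Reveal $Q^\top$ on $W$. Then reveal $Qa_i$ for the anchors of phases $1,\dots,\ell-1$, in order.

The scripted run uses $Q$ only through the vectors $Q^\top\Theta_j$ and the numbers $\langle Qa_i,\Theta^*\rangle$. So each anchor is determined before its image is revealed. By invariance of Haar measure, at each step $Q$ remains a uniform isometry between the orthogonal complements of the revealed subspaces.

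At the end, $Q$ is known exactly on $E$, and $\mathcal A_\ell,B,\rho,H$ are determined. Put $F=QE$. Conditionally on what has been revealed, $Q^\top$ restricted to $F^\perp$ is a uniform isometry onto $E^\perp$.

Write $F=W\oplus F'$, an orthogonal sum. Each new orthonormal vector revealed in $F'$ was conditionally uniform among the unit vectors orthogonal to $W$ and to its predecessors. Continuing the sequence to length $k$ shows that $F'$ lies in a uniformly random $k$-dimensional subspace of $W^\perp$. By (F3), each fixed $\Delta$ with $\|\Delta\|\le1$ satisfies
$$\|P_{F'}\Delta\|\le C\sqrt{k/n}\tag{3}$$
outside probability $e^{-u}$. The remaining concentration bounds are conditional on the revealed data.

**Step 2: property (R1).** The function $x\mapsto\max_a|\langle Ba,x\rangle|$ is $2\rho$-Lipschitz and depends only on $P_{E^\perp}x$. Its mean on the unit sphere of $E^\perp$ is at most $Cw/\sqrt n$. For fixed $\Delta\in S_q$, the vector $P_{E^\perp}Q^\top\Delta$ has uniform direction and norm at most $1$. So (F3) gives (R1) for this $\Delta$ outside probability $e^{-u}$.

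Take a union bound over an $n^{-2}$-net of $S_q$. The Lipschitz property extends the bound to all of $S_q$.

**Step 3: property (R2).** Let $(x,y)$ be a uniform orthonormal pair in $E^\perp$. Put $\zeta=\sqrt u\|H\|_F+u\|H\|_{\rm op}$. We claim that, outside probability $Ce^{-u}$,
$$|n'x^\top Hx-\operatorname{tr}H|\le C\zeta\qquad\text{and}\qquad|n'x^\top Hy|\le C\zeta.\tag{4}$$

For the first bound, write $x=g'/\|g'\|$ with $g'$ standard Gaussian in $E^\perp$. Apply (F3) to the traceless matrix $H-(\operatorname{tr}H/n')P_{E^\perp}$, whose two norms are at most $\|H\|_F$ and $2\|H\|_{\rm op}$. Then use $\|g'\|^2\ge n'/2$, which fails with probability at most $e^{-u}$.

For the second bound, (F3) gives $\|H^\top x\|\le C(\|H\|_F+\sqrt u\|H\|_{\rm op})/\sqrt{n'}$. Given $x$, it also gives $|\langle H^\top x,y\rangle|\le C\sqrt{u/n'}\,\|H^\top x\|$. This proves (4).

Fix $Z,\Delta\in S_q$. The pair $(P_{E^\perp}Q^\top\Delta,\,P_{E^\perp}Q^\top Z)$ has the law of $(b_1x,\,b_2x+b_3y)$, where $|b_i|\le1$ and $b_1b_2=\langle P_{F^\perp}Z,P_{F^\perp}\Delta\rangle$. By (4) and (1),
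$$\Big|\frac{n'}{\operatorname{tr}H}\langle HQ^\top Z,Q^\top\Delta\rangle-\langle P_{F^\perp}Z,P_{F^\perp}\Delta\rangle\Big|\le C\sqrt{u/k}.$$
Since $I=P_W+P_{F'}+P_{F^\perp}$, combining this with (3) gives
$$|\langle Z,(\mathcal H-I)\Delta\rangle|\le C\sqrt{u/k}+Ck/n\le1/32$$
for $C_2$ large and $c_0$ small.

Take a union bound over pairs from the $n^{-2}$-net. By (1), $\|\mathcal H-I\|_{\rm op}\le n+2$. Passing from the net to $S_q$ thus adds at most $2(n+2)/n^2$, which is below $1/32$ because $n\ge k_L/c_0$.

**Step 4: property (R3).** For every $z$ we have $\|Hz\|_{\mathcal K}\le h\|z\|$. This follows by projecting $g$ onto the line through $z$ and applying Jensen's inequality.

Fix $\mathcal V$, whose dimension is at most $2qd$. Let $O:F^\perp\to E^\perp$ be the unrevealed isometry. The quantity in (R3) is
$$\varphi(O)=\mathbb E_g\|HOP_{F^\perp}P_{\mathcal V}g\|_{\mathcal K}.$$
Its mean is at most $h\sqrt{2qd/n'}$, and it is $h$-Lipschitz in the Frobenius metric. It depends on $O$ only through a proper subspace, so it has the same law on both components of the orthogonal group. By (F3), $\varphi(O)\le Ch\sqrt{u/n}$ outside probability $e^{-u}$.

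Suppose $\mathcal V$ is defined by a row space with orthonormal basis $V\in\mathbb R^{d_2\times2q}$. Then $P_{\mathcal V}g$ has the law of $\Gamma V^\top$ for a standard Gaussian matrix $\Gamma$. So the quantity in (R3) is $h\sqrt{d_1}$-Lipschitz in $V$. A union bound over an $n^{-2}$-net of such bases, of size $e^{Cdq\iota}$, covers all row spaces. Column spaces are treated in the same way.

**Step 5: the union bound.** Sum the failure probabilities over nets, phases and scripts. For every $\omega$, the measure of the orientations for which some scripted run has an irregular phase is at most $e^{Cdq\iota-u}$. This is at most $e^{-u/2}$ for $C_1$ large.

By Fubini's theorem and Markov's inequality, the orientations for which this event has $\omega$-probability above $1/T$ have measure at most $Te^{-u/2}$. Remove them for each $\Theta^*\in\mathcal N_*$. The total measure removed is at most $|\mathcal N_*|Te^{-u/2}\le(2nT)^{-dr}$, again for $C_1$ large. $\blacksquare$

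### A.6 Proof for Lemma 6

Regularity is determined by $Q$, the past and the simulated vectors $g_j$. Condition on these, and assume that the phase is regular and that the event of Lemma 4 holds. The remaining randomness of the phase is fresh.

Since $Ba\perp E$ and $Q^\top W\subset E$, Lemma 3 gives
$$f_\ell(a)-\langle a,\theta^*\rangle=\langle\alpha(a),\xi\rangle+\langle Ba,Q^\top(\widehat\Theta_\ell-\Theta_\perp)\rangle-\langle e(a),\theta^*\rangle.\tag{5}$$
Each $\xi_i$ has variance at most $2k\sigma^2/t$. So $\|\xi\|\le C\sigma k/\sqrt t$ outside probability $\delta$. If $\rho=\gamma$, the absolute value of (5) is at most $2\|\xi\|+4\gamma\le\varepsilon_\ell$. We may therefore assume $\rho>\gamma$.

**Step 1: the queries of a wide phase are feasible.** Consider a virtual run in which $\Xi$ is drawn in advance and every request for $\langle Z,M\rangle$ is answered. The requested directions are mutually orthogonal. So, given the past, each answer has law $N(\langle Z,\mathcal H\Theta_\perp\rangle,\tau^2)$. The virtual and ideal runs can therefore be coupled until some $b_Z$ leaves $\mathcal K$.

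Let $\varphi(Z)=\|HQ^\top Z\|_{\mathcal K}$. Each space $\mathcal Z$ lies in a space $\mathcal V$ from (R3), so Jensen's inequality gives $\mathbb E\varphi(P_{\mathcal Z}g)\le C\iota\sqrt{u/n}$. Each basis element $Z$ is uniform on the unit sphere of $\mathcal Z$. A Gaussian vector has independent length and direction, so (F3) gives, for $p\ge2$,
$$m^{p/2}\,\mathbb E\varphi(Z)^p\le\mathbb E\varphi(P_{\mathcal Z}g)^p\le\big(C\sqrt p\,\iota\sqrt{u/n}\big)^p.$$
Take $p=4\iota$ and apply Markov's inequality. For $C_3$ large, $\sqrt m\,\varphi(Z)\le\lambda$ outside probability $\delta$, and then $b_Z\in\mathcal K$. At most $n$ directions are requested, so the two runs agree outside probability $n\delta$. We analyze the virtual run.

**Step 2: the estimator contracts.** Let $s=2r_\ell\le q$. In iteration $i$,
$$Y=\Theta_\perp+G,\qquad G=(\mathcal H-I)(\Theta_\perp-\Theta^i)+\Xi.$$
By (R2),
$$\nu:=\|G\|_{(s)}\le\tfrac1{16}\|\Theta^i-\Theta_\perp\|+\|\Xi\|_{(s)}.$$
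Weyl's inequality gives $\sigma_{s+1}(Y)\le\sigma_{r_\ell+1}(G)\le\nu/\sqrt{r_\ell}$. The matrix $\Omega$ is independent of $Y$. So by (F4), outside probability $\delta$,
$$\|PY-\Theta_\perp\|_{(s)}\le\nu+\sqrt s\cdot2\nu/\sqrt{r_\ell}\le4\nu.$$

Put $\Delta=\Theta^{i+1}-\Theta_\perp$, which has rank at most $s$. Expanding $\|PY-\Theta^{i+1}\|^2\le\|PY-\Theta_\perp\|^2$ gives $\|\Delta\|^2\le2\langle PY-\Theta_\perp,\Delta\rangle$. Hence
$$\|\Theta^{i+1}-\Theta_\perp\|\le8\nu\le\tfrac12\|\Theta^i-\Theta_\perp\|+8\|\Xi\|_{(s)}.$$
Projection onto the unit ball does not increase the error. After all iterations and rounding,
$$\|\widehat\Theta_\ell-\Theta_\perp\|\le2\gamma+16\|\Xi\|_{(s)}.$$

We have $w\le2\rho\sqrt n$, $\rho\le2$ and $u\le n$. So (5) and (R1) give
$$|f_\ell(a)-\langle a,\theta^*\rangle|\le2\|\xi\|+C\gamma+C\,\frac{w+\rho\sqrt u}{\sqrt n}\,\|\Xi\|_{(s)}.\tag{6}$$

**Step 3: a narrow phase.** For $Z\in S_s$, (R2) gives $(n'/\dim\Psi)\|P_\Psi Q^\top Z\|^2\le\langle Z,\mathcal HZ\rangle\le2$. Since $J^\top\xi\in\Psi$,
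$$\|\Xi\|_{(s)}\le\sqrt{\frac{2n'}{\dim\Psi}}\,\|J^\top\xi\|\le C\sqrt{\frac nk}\,\frac{\|\xi\|}\rho.$$
Also $w+\rho\sqrt u\le14\rho\sqrt k$. The last term of (6) is thus at most $C\|\xi\|$.

**Step 4: a wide phase.** By (F3), outside probability $\delta$,
$$\|\Xi\|_{(s)}\le C\tau\sqrt{q(d+\iota)}\le C\tau\sqrt u\le\frac{CC_3\,\sigma\iota^{3/2}u\sqrt n}{\sqrt t\,\operatorname{tr}H}.$$
By Lemma 4, $w+\rho\sqrt u\le2\widehat w\le4\operatorname{tr}H$. The last term of (6) is thus at most $CC_3\sigma\iota^{3/2}u/\sqrt t$.

In both cases (6) is at most $\varepsilon_\ell$ for $C_4$ large. The exceptional events, including that of Lemma 4, have total probability at most $(n+\lceil\log_2T\rceil+3)\delta\le T^{-2}$. $\blacksquare$

### A.7 Completing the Proof

Let $\mathcal G=\bigcap_T\mathcal G_T$, where $\mathcal G_T=O(n)$ when LowAE runs OFUL. Since $dr\ge2$, its complement has measure at most $\sum_T(2nT)^{-dr}\le n^{-dr}$.

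Fix $Q\in\mathcal G$, $T$ and $\Theta^*\in S_r$. Choose $\Theta^\circ\in\mathcal N_*$ within distance $\delta$ of $\Theta^*$. For the analysis, let all $L$ phases run to completion, which can only add regret.

There are at most $L(T+2n+nT)\le(2nT)^2$ queries. By Lemma 2 and $\sigma\ge1$, each answer is within total variation distance $2\delta$ of the ideal answer under $\Theta^\circ$. So the real run can be coupled with that ideal run outside probability $1/T$. By Lemmas 5 and 6, outside a further probability $2/T$, every $f_\ell$ is accurate to $\varepsilon_\ell$ for $\Theta^\circ$. The exceptional events contribute at most $6$ to $\mathbb ER_T$.

On the remaining event, an optimal arm for $\Theta^\circ$ is never eliminated, and each arm of $\mathcal A_{\ell+1}$ has gap at most $4\varepsilon_\ell$ under $\Theta^\circ$. Gaps under $\Theta^*$ differ by at most $2\delta$, which adds at most $1$ to the regret.

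A block product uses at most $t_\ell+2qd$ queries. So phase $\ell$ uses at most $C\iota^4(t_\ell+k_L)$ pulls. All gaps are at most $2$, and
$$t_1\le2\sqrt T,\qquad t_\ell/\sqrt{t_{\ell-1}}\le2\sqrt T\quad(\ell\ge2),\qquad t_L\ge T/2.$$
The regret on this event is therefore at most
$$C\iota^4\Big(Lk_L+t_1+\sum_{\ell=2}^Lt_\ell\varepsilon_{\ell-1}\Big)+4T\varepsilon_L+C\le C\iota^7Lk_L\sqrt T.$$
Finally, $k_L\le C\,200^Ldr\iota$ and $L\,200^L\le C\iota^8$. This proves Theorem 1. $\blacksquare$

## B Proof for Theorem 8

We use Theorem 2 of Nacu and Peres (2005). Let $I\subset(0,1)$ be a closed interval and let $F:I\to(0,1)$ be real analytic. Then a Bernoulli$(F(p))$ variable can be generated from independent Bernoulli$(p)$ variables, without knowing $p\in I$. For each $p$, the number $N$ of inputs used has an exponential tail.

The tail bound is uniform on $I$. This follows from compactness and the inequality
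$$\mathbb P_{p'}(N>j)\le\max\Big\{\frac{p'}p,\frac{1-p'}{1-p}\Big\}^j\,\mathbb P_p(N>j).$$

Since the family is nondegenerate, we can choose $y_0$ such that $p(z)=\mathbb P_z(y>y_0)\in(0,1)$. The function $p$ is analytic near $[-1,1]$, and
$$p'(z)=\phi^{-1}\operatorname{Cov}_z(y,\mathbf 1\{y>y_0\})>0.$$
So it has an analytic inverse on $I=p([-1,1])$. Apply the theorem to $F=\frac12+\frac14p^{-1}$, where $p^{-1}$ is this inverse. Repeated pulls of an arm with index $z$ then yield a sign of mean $z/2$. Mixing with a fair sign reduces the mean to $z/\beta$.

Stop the simulation after $C'\iota$ pulls, and output a fair sign if it has not finished. For $C'$ large, this changes the law by at most $\delta/(2m^2)$, with $m$ and $\beta$ as in Appendix A.2. These signs can replace those obtained by clipping. Hence Lemma 2 holds with the same $\sigma$, at a cost of $C'\iota$ times as many pulls.

The ideal run, and therefore $\mathcal G$, is unchanged. Appendix A.7 now bounds the expected sum of the gaps in $\langle X_t,\Theta^*\rangle$, with one extra factor $C'\iota$. The link $\mu$ is increasing and Lipschitz on $[-1,1]$, so the regret is at most its Lipschitz constant times that sum. $\blacksquare$
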